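\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,esint}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sublinear harmonic functions for a critical drift]{Sublinear harmonic functions for a critical drift-diffusion equation via geometric Brownian motion on $\mathbf{SL}(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the operator $\Delta+b\cdot\nabla$ in dimension $n\ge2$, where $b$ is the divergence-free isotropic Gaussian field of critical scaling, of arbitrary amplitude and regularized by a compactly supported mollifier. For $n=2$ this is the curl of the Gaussian free field. We show that, almost surely, its entire solutions of strictly subquadratic growth are described by a single trajectory of a geometric Brownian motion on $\mathbf{SL}(n)$, with a relative error that vanishes at infinity.

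\smallskip

This has two consequences. 1) The Liouville theorem fails: modulo constants, the sublinear entire solutions form a space of dimension $\lfloor n/2\rfloor$. In the plane it is spanned by one function, which grows like $R(\ln R)^{-1/8+o(1)}$. 2) These solutions govern the separation of particles. In the plane, the expected positions of two particles, at an exponential time of mean $T\uparrow\infty$, merge if the particles start on the same level set of that function, and otherwise separate like $(\ln T)^{1/8+o(1)}$.

\smallskip

The proof uses the quenched homogenization estimates of Armstrong, Bou-Rabee and Kuusi. Their error exceeds the effect to be detected. We therefore apply them to the increments of massive correctors in the infrared cutoff, and to the conditional expectations of these increments.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
The subject of this paper is the drift-diffusion process in $\R^n$, $n\geq2$, together with its generator,
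\begin{align}\label{dd}
dX=b(X_t)dt+\sqrt2\,dW,\qquad \cL=\Delta+b\cdot\nabla .
\end{align}
The drift $b$ is the centered, stationary, divergence-free Gaussian field with covariance
\begin{align}\label{cov}
\E\, b(x)\otimes b(0)=\frac{n\epsilon^2}{2(n-1)}\int\frac{dk}{|S^{n-1}|}\,e^{ik\cdot x}\,\frac{|\hat\eta(k)|^2}{|k|^{n-2}}\Big(\id-\frac{k\otimes k}{|k|^2}\Big).
\end{align}
The P\'eclet number $\epsilon>0$ is arbitrary. The ultraviolet cutoff is given by a radial function $\eta\in C_c^\infty(\Ball_{1/4})$ with $\hat\eta(0)=\int\eta=1$, where $\Ball_R$ is the open ball of radius $R$ around the origin. With $I(|k|\le1)$ in place of $|\hat\eta(k)|^2$, this would be the ensemble of \cite{MOW25,KOW26}. We need the mollifier in order to quote \cite{ABK24}.

\medskip\noindent
We compare \eqref{dd} with the geometric Brownian motion on $\mathbf{SL}(n)$ studied in \cite{MOW25,KOW26},
\begin{align}\label{F}
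dF=F_\tau\circ dB=F_\tau\, dB,\qquad F_{\tau=0}=\id,
\end{align}
which is driven by the Brownian motion on $\mathfrak{sl}(n)$ with covariance
\begin{align}\label{covB}
\E\,B_\tau^{il}B_\tau^{i'l'}=\frac{\tau}{\alpha_n}\big((n+1)\delta_{ii'}\delta_{ll'}-\delta_{il}\delta_{i'l'}-\delta_{il'}\delta_{i'l}\big),\qquad \alpha_n:=(n-1)(n+2).
\end{align}
A length scale $R$ corresponds to the time
\begin{align*}
\tau(R):=\tfrac12\ln\ln R .
\end{align*}
Let $\cH$ be the space of functions $h$ with $\cL h=0$ in $\R^n$, $h(0)=0$, and $h(x)=O(|x|^{2-\delta})$ at infinity for some $\delta>0$. Our first result identifies the elements of $\cH$ in a single realization of $b$.

\begin{theorem}[Almost sure asymptotics]\label{thm:slope}
There are $\kappa=\kappa(n)>0$ and a coupling of $b$ and $B$ such that the following holds almost surely. There are a map $H:\R^n\to\R^n$, whose components form a basis of $\cH$, and a radius $R_*<\infty$ such that for all $\xi\in\R^n$ and $R\ge R_*$
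\begin{align}\label{main}
\sup_{x\in \Ball_R}\big|\xi\cdot H(x)-x\cdot F_{\tau(R)}^{-1}\xi\big|\le(\ln R)^{-\kappa}\,R\,\big|F_{\tau(R)}^{-1}\xi\big| .
\end{align}
\end{theorem}

\noindent
The error in \eqref{main} is relative for every $\xi$, including the directions that $F^{-1}$ contracts. Hence the whole Lyapunov spectrum of $F$ is visible in $\cH$. It consists of the numbers $2\chi_1>\dots>2\chi_n$, where
\begin{align}\label{chi}
\chi_i:=\frac{n(n+1-2i)}{4(n-1)(n+2)} .
\end{align}

\begin{theorem}[Failure of the Liouville property]\label{thm:liouville}
Almost surely, there is an orthonormal basis $f_1,\dots,f_n$ of $\R^n$ such that, with $h_i:=f_i\cdot H$, the following holds.
\begin{enumerate}
\item[(i)] If $h=c_1h_1+\dots+c_ih_i$ with $c_i\ne0$, then
\begin{align*}
\sup_{\Ball_R}|h|=R\,(\ln R)^{-\chi_i+o(1)}\quad\text{as }R\uparrow\infty .
\end{align*}
\item[(ii)] For an entire solution of $\cL h=0$, the conditions $h=o(|x|)$, $h=O(|x|)$ and $h\in\mathrm{span}\{1,h_1,\dots,h_{\lfloor n/2\rfloor}\}$ are equivalent.
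\item[(iii)] Let $\Lambda(R)$ be the smallest constant such that $\sup_{\Ball_1}|\nabla v|\le\Lambda(R)R^{-1}\osc_{\Ball_R}v$ for all solutions of $\cL v=0$ in $\Ball_R$. Then $\Lambda(R)/|F_{\tau(R)}|$ stays bounded away from $0$ and $\infty$ as $R\uparrow\infty$. In particular, $\Lambda(R)=(\ln R)^{\frac{n}{4(n+2)}+o(1)}$.
\end{enumerate}
\end{theorem}

\noindent
By (i), the drift $b$ determines $h_1$ up to a factor, and a change of the origin only adds a constant. Thus the level sets of $h_1$ form a stationary and isotropic partition of space. Our last result explains its meaning for the process. Let $u(x,t)$ be the expectation, with respect to $W$ only, of $X_t$ started from $x$, and let
\begin{align*}
u_T(x):=\int_0^\infty\frac{dt}{T}\,e^{-t/T}u(x,t)
\end{align*}
be the expected position at an independent exponential time of mean $T$.

\begin{theorem}[Pair separation]\label{thm:pair}
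Almost surely, there are matrices $E_T\to0$ such that, as $T\uparrow\infty$ and locally uniformly in $x,y$,
\begin{align}\label{pair}
u_T(x)-u_T(y)=(\id+E_T)\,F^*_{\tau(\sqrt T)}\big(H(x)-H(y)\big)+O\big((\ln T)^{-1}\big).
\end{align}
In particular, if $i$ is the smallest index with $h_i(x)\neq h_i(y)$, then
\begin{align}\label{pair2}
|u_T(x)-u_T(y)|=(\ln T)^{\chi_i+o(1)} .
\end{align}
\end{theorem}

\noindent
For $n=2$ we have $\chi_1=-\chi_2=\frac18$. The distance $|u_T(x)-u_T(y)|$ then diverges if $h_1(x)\ne h_1(y)$, and tends to zero if $h_1(x)=h_1(y)$. By the maximum principle, every circle around $x$ contains a point $y$ of the second kind.

\medskip\noindent
The superdiffusivity of critical models of this type was established in \cite{TV12,CHT22,CMOW22} and, in quenched form, in \cite{ABK24}. The link with \eqref{F} is due to Morfe, Otto and Wagner \cite{MOW25}, and our coupling is a discrete version of theirs. They approximate $\nabla u$ by $F_\tau$ for $\epsilon\ll1$, with a mean square error of order $\epsilon^2\E|F_\tau|^2$. Kuzgun, Otto and Wagner \cite{KOW26} show in all dimensions that rare events carry a fixed fraction of $\E|F_\tau|^2$. In fact, at fixed $\epsilon$ this error bound eventually exceeds even the largest singular value of a typical $F_\tau$, so it gives no access to the almost sure behavior. Our starting point is a second observation of \cite{KOW26}: for the Gram matrix $G=F^*F$, the difference $\E\tr^2G-\E\tr G^2$ is of lower order, which indicates that $F$ degenerates to rank one. The function $h_1$ is the counterpart of this degeneration in physical space.

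\medskip\noindent
In classical homogenization, sublinear solutions are constant. See \cite{AL89} for periodic media, \cite{BDKY15,GNO20} for random media, and \cite{Feh20} for divergence-free drifts with a sufficiently integrable stationary stream matrix. For the critical drift, Armstrong, Bou-Rabee and Kuusi \cite[Theorems C and D]{ABK24} prove that solutions of growth $O(|x|^\gamma)$ with $\gamma<1$ are constant, and that $\dim\cH=n$. The picture of nearly affine functions with a scale-dependent slope is also theirs. Theorems \ref{thm:slope} and \ref{thm:liouville} determine this slope, and show that their Liouville theorem does not extend to $o(|x|)$. They also put forward a Lipschitz estimate with a correction $(\ln R)^{1/4}$, see \cite[Conjecture E]{ABK24}. Theorem \ref{thm:liouville}(iii) gives the exact exponent for a fixed inner ball, and it is smaller than $\frac14$. We do not treat estimates that are uniform in the inner radius.

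\medskip\noindent
Recently, Armstrong and Zahedi \cite{AZ27} used products of nearly independent matrices, and a cancellation of first-order errors, for stream matrices with a small positive Hurst exponent. They obtain the growth of moments to leading order in that exponent. The results here are of a different kind: they hold in a single realization, with exact exponents and without a small parameter. Our constants are random, and we make no claim about their moments.

\section{Strategy of Proof}

\noindent
Implicit constants may depend on $n$, $\epsilon$, $\eta$ and on the exponents in a statement. In almost sure statements they may also depend on the realization. For a vector-valued $v$ we set $(\nabla v)^{il}=\partial_iv^l$, so that $\nabla(\xi\cdot v)=(\nabla v)\xi$. We write $\av{v}_R:=R^{-n}\eta(\cdot/R)*v$ and
\begin{gather*}
|v|_R:=\Big(\fint_{\Ball_R}|v|^{2n}\Big)^{\frac1{2n}},\qquad D_R(v):=R^{-1}\inf_{c}|v-c|_R,\qquad m_R(v):=R^{-1}\osc_{\Ball_R}v,\\
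s_R(v):=\nabla\av{v}_R(0),\qquad \exc_R(v):=m_R\big(v-x\cdot s_R(v)\big).
\end{gather*}
We call $s_R$ the slope and $\exc_R$ the excess. Note that $|s_R|\lesssim D_R\le m_R$ and $\exc_R\lesssim m_R$. For scalar functions, $m_R\le2|s_R|+\exc_R$.

\medskip\noindent
We first decompose $b$ into shells. Fix a radial $\omega\in C_c^\infty(\Ball_{1/4})$ with $\int\omega=0$ and $\int_0^\infty|\hat\omega(t)|^2t^{n-1}dt=1$. Let $\pi_j(k)$ be the integral of $|\hat\omega(t)|^2t^{n-1}$ over $(3^{j-1}|k|,3^j|k|)$ for $j\ge1$, and over $(0,|k|)$ for $j=0$. Let $\psi_0,\psi_1,\dots$ be independent skew-symmetric matrix fields, such that the entries of $\psi_j$ above the diagonal are independent centered stationary Gaussian fields with spectral measure
\begin{align}\label{spec}
\frac{n\epsilon^2}{2(n-1)}\,\frac{|\hat\eta(k)|^2\pi_j(k)}{|k|^n}\,\frac{dk}{|S^{n-1}|}.
\end{align}
Set $b_j^l:=\sum_i\partial_i\psi_j^{il}$. Since $\sum_j\pi_j=1$, we may take $b=\sum_jb_j$. We write $b_{\le j}$ and $b_{>j}$ for the partial sums, and define
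\begin{align*}
a_j:=\id+\sum_{i\le j}\psi_i,\qquad \cL_j:=\nabla\cdot a_j\nabla=\Delta+b_{\le j}\cdot\nabla,\qquad a^R:=\id+\sum_{i\geq0}\Big(\psi_i-\fint_{\Ball_R}\psi_i\Big).
\end{align*}
Then $\cL=\nabla\cdot a^R\nabla$ for every $R$. The effective diffusivity at scale $R$ is $\lambda(R):=\epsilon\sqrt{\ln R}$. The next lemma is our only input from homogenization theory.

\begin{lemma}[\cite{ABK24}, Theorems B and C]\label{lem:abk}
Let $\alpha,\beta,\gamma\in(0,1)$ with $2\alpha+\beta<1$. There is a random $\mathcal X\ge2$ with $\PP(\mathcal X>R)\le C\exp(-(\ln R)^\beta/C)$ for $R\geq2$, such that the following holds for all $R\ge\mathcal X$.
\begin{enumerate}
\item[(i)] Let $g$ be Lipschitz on $\Ball_R$, and let $\cL v=\Delta\bar v=0$ in $\Ball_R$ with $v=\bar v=g$ on $\partial\Ball_R$. Then for every $\varphi\in C_c^\infty(\Ball_1)$
\begin{align*}
\frac1R\sup_{\Ball_R}|v-\bar v|+\Big|\fint_{\Ball_R}\varphi\Big(\frac xR\Big)\Big(\frac{a^R\nabla v}{\lambda(R)}-\nabla\bar v\Big)\Big|\lesssim_\varphi(\ln R)^{-\alpha}\sup_{\Ball_R}|\nabla g| .
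\end{align*}
\item[(ii)] If $v\in H^1(\Ball_R)$, $\cL v=0$ and $\mathcal X\le\rho\le R/2$, then $\osc_{\Ball_\rho}v\lesssim(\rho/R)^\gamma RD_R(v)$.
\end{enumerate}
The constants are deterministic.
\end{lemma}

\noindent
Combining the two parts removes the assumption on the boundary data.

\begin{lemma}\label{lem:approx}
Let $\alpha,\beta>0$ with $2\alpha+\beta<1$, and let $R\geq 3$. Outside an event of probability at most $C\exp(-(\ln R)^\beta/C)$, every solution of $\cL v=0$ in $\Ball_{4R}$ satisfies $m_{3R}(v)\le C D_{4R}(v)$, and there is a harmonic function $\bar v$ on $\Ball_{2R}$ with
\begin{align*}
\frac1R\sup_{\Ball_{2R}}|v-\bar v|+\Big|\frac{\av{a^{2R}\nabla v}_R(0)}{\lambda(2R)}-\nabla\bar v(0)\Big|\le(\ln R)^{-\alpha}D_{4R}(v).
\end{align*}
\end{lemma}

\noindent
The difficulty is the size of this error. The $j$-th shell changes the slope of a solution by a relative amount $j^{-1/2}$, and the exponents \eqref{chi} arise at the next order $j^{-1}$. The error $j^{-\alpha}$ is larger than both. We thus use it as a \emph{relative} error, on quantities that are already small. This is conveniently done with stationary fields.

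\medskip\noindent
From now on $j$ is a large integer, and
\begin{align*}
L:=3^j,\qquad r=r_j:=j^{-40}3^j,\qquad\lambda_j:=\lambda(2r_j)\sim\sqrt j .
\end{align*}
Let $\|\cdot\|_p$ be the norm of $L^p(\PP)$. We write $Y=\cO(\mu)$ if $\|Y\|_p\lesssim_p\mu$ for all $p<\infty$, uniformly in $j$. For a field $v$ with stationary increments we set
\begin{align*}
[v]_p:=\sup_{|x|\le r}r^{-1}\|v(x)-v(0)\|_p,
\end{align*}
and we write $[v]\lesssim\mu$ if $[v]_p\lesssim_p\mu$ for all $p<\infty$. By the triangle inequality, $\|v(x)-v(0)\|_p\le(|x|+r)[v]_p$. Hence for $R\ge r$ and $p\ge2n$
\begin{align}\label{chain}
\|D_R(v)\|_p+R^{-1}\|v-\av{v}_R\|_p+\|\nabla\av{v}_R\|_p+R\|\nabla^2\av{v}_R\|_p\lesssim[v]_p .
\end{align}
A stationary field is called \emph{tame} if it is smooth and has, together with all its derivatives, moments of every order. A tame field $g$ is called \emph{slow of size $\mu$} if $g=\cO(\mu)$ and $[g]\lesssim\mu/L$. For instance, $\psi_{j+1}$ is slow of size $1$.

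\begin{lemma}\label{lem:stat}
Let $j^{10}r\le\sqrt T\le L\exp(j^{4/5})$, let $\xi\in\R^n$, and let $g$ be slow of size $\mu$. The tame solutions of
\begin{align*}
T^{-1}w-\nabla\cdot a_j(\xi+\nabla w)=\nabla\cdot g,\qquad T^{-1}\bar w-\lambda_j\Delta\bar w=\nabla\cdot\av{g}_r
\end{align*}
satisfy $[\bar w]\lesssim j^{-1/2}\mu$ and $[w-\bar w]\lesssim j^{-1/3}(|\xi|+j^{-1/2}\mu)$, uniformly in $T$.
\end{lemma}

\noindent
In this range of $T$, the massive corrector therefore satisfies
\begin{align}\label{corr}
[\phi_{j,T}]\lesssim j^{-1/3},\qquad\text{where}\quad\phi_{j,T}:=(T^{-1}-\cL_j)^{-1}b_{\le j}.
\end{align}
We know nothing better than \eqref{corr} about the effect of changing $T$. However, the range in Lemma \ref{lem:stat} is so wide that $T$ only has to be changed when $j$ is a fourth power, and $j^{-1/3}$ is summable along fourth powers. We thus set
\begin{align*}
T_j:=9^{\lceil j^{1/4}\rceil^4},\qquad U_j(x):=x+\phi_{j,T_j}(x),\qquad S_j:=s_{r_j}(U_j),\qquad S_j^+:=s_{r_j}(U_{j+1}).
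\end{align*}
By \eqref{corr}, $S_j=\id+\cO(j^{-1/3})$. The transfer matrix is $A_j:=S_j^{-1}S_j^+$ if $|S_j-\id|\le\frac12$, and $A_j:=\id$ otherwise.

\medskip\noindent
To define the coupling, let $\tau_j:=\tau(3^j)$ and $\varsigma_j^2:=\E|\nabla\Delta^{-1}b_j^1|^2$. For $j\ge1$ we set
\begin{align}\label{coupling}
B_{\tau_{j+1}}-B_{\tau_j}:=\frac{\sqrt{\tau_{j+1}-\tau_j}}{\varsigma_{j+1}}\,\nabla(-\Delta)^{-1}b_{j+1}(0).
\end{align}
We complete $B$ by independent Brownian bridges and an independent piece on $[0,\tau_1]$. Let $\mathcal F_j$ be generated by $\psi_0,\dots,\psi_j$ and $\{B_\tau\}_{\tau\le\tau_j}$, and let $\E_j:=\E[\,\cdot\,|\mathcal F_j]$. The following lemma is the main step.

\begin{lemma}\label{lem:step}
The process $B$ is a Brownian motion with covariance \eqref{covB}. The matrix $A_j$ is $\mathcal F_{j+1}$-measurable, and
\begin{align*}
A_j=\id+(B_{\tau_{j+1}}-B_{\tau_j})+M_j+\cO(\delta_j),
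\end{align*}
where $M_j$ is $\mathcal F_{j+1}$-measurable with $\E_jM_j=0$ and $M_j=\cO(j^{-5/6})$, and where $\delta_j:=j^{-4/3}+j^{-1/3}I(j\text{ is a fourth power})$.
\end{lemma}

\noindent
The martingale errors are thus square summable, and the remaining errors are summable. To pass from the correctors to $\cH$, we need a large-scale regularity statement. It is a variant of \cite[Theorem D]{ABK24}, and we include a short proof of the form that we use.

\begin{lemma}\label{lem:flat}
Almost surely, there are $K,R_0<\infty$ such that the following holds.
\begin{enumerate}
\item[(i)] For $R\ge R_0$ the map $s_R:\cH\to\R^n$ is an isomorphism. For $h\in\cH$ and $R/3\le\rho\le R$,
\begin{align*}
\exc_R(h)+|s_\rho(h)-s_R(h)|\lesssim(\ln R)^{-1/4}|s_R(h)| .
\end{align*}
\item[(ii)] Let $\rho\ge R_0$, $R\ge K\rho$, and $\cL v=0$ in $\Ball_R$. If $h\in\cH$ has $s_\rho(h)=s_\rho(v)$, then
\begin{align*}
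m_\rho(v-h)\lesssim(\rho/R)^{3/4}m_R(v),\qquad|s_R(v-h)|\lesssim\exc_R(v)+(\ln R)^{-1/4}m_R(v).
\end{align*}
\end{enumerate}
\end{lemma}

\noindent
Lemmas \ref{lem:step} and \ref{lem:flat} imply that, over $\tau$-intervals of fixed length, slopes follow $F^{-1}$ up to an error that is exponentially small in $\tau$.

\begin{lemma}\label{lem:rec}
Almost surely, for all large $j$ there are isomorphisms $\xi_j:\cH\to\R^n$ with $|s_{r_j}(h)-\xi_j(h)|\lesssim j^{-1/4}|\xi_j(h)|$. Moreover, if $J$ is a large power of $2$ and $J\le j\le2J$, then
\begin{align}\label{rec}
\big|F_{\tau_J}^{-1}F_{\tau_j}\xi_j(h)-\xi_J(h)\big|\lesssim J^{-1/24}|\xi_J(h)| .
\end{align}
\end{lemma}

\noindent
The rate in \eqref{rec} is too slow to compensate for the condition number of $F_\tau$, so these errors cannot simply be summed. What helps is that the Lyapunov spectrum is simple. This spectrum is classical, see \cite{LeJ85,BH86,New86}.

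\begin{lemma}\label{lem:lyap}
Almost surely, there is an orthonormal basis $f_1,\dots,f_n$ such that, as $\tau\uparrow\infty$ and uniformly in $\xi\in\R^n$,
\begin{align}\label{lyap}
|F_\tau^*\xi|=e^{o(\tau)}\max_ie^{2\chi_i\tau}|\xi\cdot f_i|,\qquad|F_\tau^{-1}\xi|=e^{o(\tau)}\max_ie^{-2\chi_i\tau}|\xi\cdot f_i| .
\end{align}
If $n$ is odd and $\xi\cdot f_{(n+1)/2}\ne0$, then $\limsup_{\tau\uparrow\infty}|F_\tau^{-1}\xi|=\infty$.
\end{lemma}

\noindent
Theorem \ref{thm:slope} then follows by Levinson's fixed point argument \cite{Lev48}; compare also the perturbation theorem in \cite{Rue79}.

\section{Proofs}

\noindent
We use four standard facts.

\smallskip\noindent
\emph{Local bound.} Let $a-\id$ be bounded and skew-symmetric. If $z\in H^1_0(\Ball_R)$ solves $-\nabla\cdot a\nabla z=\nabla\cdot g+f$, then
\begin{align}\label{stamp}
R^{-1}\sup_{\Ball_R}|z|+\Big(\fint_{\Ball_R}|\nabla z|^2\Big)^{1/2}\le C(n)\big(|g|_R+R|f|_R\big).
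\end{align}
This is Stampacchia's estimate \cite{Sta65}. The constant does not depend on $a$, because the skew part drops out on testing with $(\pm z-t)_+$.

\smallskip\noindent
\emph{Resolvents.} Let $\cL'$ be $\cL$ or $\cL_j$. The drift is divergence-free and grows sublinearly, so the environment seen from the particle is stationary. Hence $(T^{-1}-\cL')^{-1}=\int_0^\infty dt\,e^{-t/T}e^{t\cL'}$ is a positive operator of norm $T$ on stationary fields in $L^p(\PP)$. It preserves tameness by interior estimates, whose constants are polynomial in local norms of the drift. Testing with $w^{p-1}$ for even $p$ and taking expectations shows that tame solutions are unique, and that
\begin{align}\label{Lp}
T^{-1}w-\cL'w=\nabla\cdot g\quad\Longrightarrow\quad\|w\|_p\le\sqrt{pT}\,\|g\|_p .
\end{align}
Since $a_j=\cO(\sqrt j)$, this gives $\phi_{j,T}=\cO(\sqrt{jT})$.

\smallskip\noindent
\emph{Calder\'on--Zygmund estimate.} For $1<p<\infty$, the operator $\nabla(t-\Delta)^{-1}\nabla\cdot$ is bounded on stationary fields in $L^p(\PP)$, uniformly in $t>0$. This follows from the estimate in $L^p(\R^n)$ by cutting off on a large ball.

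\smallskip\noindent
\emph{Borel--Cantelli.} Suppose that for each $j$ we have polynomially many random variables that are uniformly $\cO(\mu_j)$. Then for every $\delta>0$, almost surely, all of them are bounded by $j^\delta\mu_j$ for large $j$.

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:abk}]
We check the conditions (J1)--(J5) of \cite[Assumption 1.1]{ABK24}. For $j\geq1$ we have
\begin{align*}
|k|^{-n}\pi_j(k)=\int_{3^{j-1}}^{3^j}|\hat\omega(tk)|^2t^{n-1}dt,
\end{align*}
and for $j=0$ the same holds with lower limit $0$. So the covariance of $\psi_j$ is supported in $\Ball_{3^j}$, which gives the finite range condition (J1). The shells are independent, which is (J2). The spectral measures of $\psi_j(3^j\cdot)$ have moments of every order, uniformly in $j$. Hence the $C^2$ norms of these fields on the unit cube have uniform Gaussian tails, and $\nu\psi_j$ satisfies the tail bound (J3) for a small constant $\nu\in(0,1]$. The law is invariant under $\mathbf O(n)$ and under a change of sign, which gives (J4). Finally,
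\begin{align}\label{sigma}
\varsigma_j^2=\frac{\epsilon^2}2\int_0^\infty|\hat\eta(k)|^2\pi_j(k)\frac{dk}k=\frac{\epsilon^2}2\ln3+O(9^{-j}),
\end{align}
so that $\nu\psi_j$ satisfies (J5) with $c_*=\nu^2\epsilon^2/2$.

The results of \cite{ABK24} therefore apply to $\nu\cL$, with effective diffusivity $(2c_*\ln R)^{1/2}=\nu\lambda(R)$. Part (i) is their Theorem B on the unit ball, rescaled, with the $H^{-1}$ bound on the flux tested against $\varphi$. Part (ii) is their Theorem C.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
We may assume that $N:=\ln R$ is large and that $D_{4R}(v)=1$. Choose $\alpha'>\alpha$ with $2\alpha'+\beta<1$, and $\gamma\in(\frac9{10},1)$ with $10(1-\gamma)<\alpha'-\alpha$. Put $\delta:=N^{-10}$, and take a $\frac12\delta R$-net of $\Ball_{3R}$ that contains the origin and has $O(N^{10n})$ points.

By stationarity and a union bound, we may assume that Lemma \ref{lem:abk}, with exponents $\alpha',\beta,\gamma$, holds around every point of the net with $\mathcal X\le\delta R$. We may also assume that $\fint_{\Ball_{2R}}|a^{2R}|^2\le N^2$. Indeed, the entries of $a^{2R}$ are Gaussian with variance $O(N)$ on $\Ball_{2R}$, so by Jensen's inequality this fails with probability $O(e^{-N/C})$.

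Lemma \ref{lem:abk}(ii), on the balls of radius $R$ around the points of the net, gives $m_{3R}(v)\lesssim1$. It also shows that $g:=\av v_{\delta R}$ satisfies $|v-g|\lesssim\delta^\gamma R$ and $|\nabla g|\lesssim\delta^{\gamma-1}$ on $\Ball_{2R}$. Let $v'$ and $\bar v$ be the $\cL$-harmonic and the harmonic function in $\Ball_{2R}$ with boundary values $g$. By Lemma \ref{lem:abk}(i), the claim holds for $v'$ with error $O(N^{-\alpha'}\delta^{\gamma-1})=o(N^{-\alpha})$. By the maximum principle, $|v-v'|\lesssim N^{-9}R$. By the inequalities of Caccioppoli and Cauchy--Schwarz,
\begin{align*}
\fint_{\Ball_R}|a^{2R}\nabla(v-v')|\lesssim N^{-9}\fint_{\Ball_{2R}}|a^{2R}|^2\le N^{-7}.
\end{align*}
Hence the claim holds for $v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stat}]
We normalize $|\xi|+j^{-1/2}\mu=1$. Put $v:=\xi\cdot x+w$, and consider the stationary fields
\begin{align*}
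Z:=\lambda_j^{-1}\av{a_j\nabla v}_r-\nabla\av v_r,\qquad Y:=r^{-1}|v-\av v_r|+|Z| .
\end{align*}
Mollifying the equation gives $(T^{-1}-\lambda_j\Delta)(\av w_r-\bar w)=\lambda_j\nabla\cdot Z$. Note that $v-\av v_r=w-\av w_r$. The Calder\'on--Zygmund estimate thus yields
\begin{align}\label{CZ}
[\bar w]_p\lesssim\lambda_j^{-1}\|g\|_p,\qquad[w-\bar w]_p\lesssim\|Y\|_p,\qquad[v]_p\lesssim1+\|Y\|_p .
\end{align}
It remains to show that $Y=\cO(j^{-1/3})$.

\smallskip
\emph{Step 1: a crude bound.} By \eqref{Lp}, applied with $g+a_j\xi$, we have $w=\cO(\sqrt{jT})$. Caccioppoli's inequality reads
\begin{align*}
\fint_{\Ball_r}|\nabla v|^2\lesssim\fint_{\Ball_{2r}}\big(r^{-2}|a_j|^2|v-v(0)|^2+|g|^2+r^2T^{-2}w^2\big).
\end{align*}
Together with the upper bound on $T$, it gives
\begin{align}\label{crude}
Y=\cO(j^2\sqrt T/r)=\cO\big(\exp(2j^{4/5})\big).
\end{align}

\smallskip
\emph{Step 2: a bound on a good event.} Let $2\alpha+\beta<1$. The constant matrix $\Psi:=\sum_{i\le j}\fint_{\Ball_{2r}}\psi_i$ is Gaussian. By the finite range property, its variance is $\lesssim\sum_{i\le j}\min\{1,(3^i/r)^n\}\lesssim\ln j$. Let $\mathcal G$ be the event that the conclusion of Lemma \ref{lem:approx} holds for $R=r$, and that
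\begin{align*}
\fint_{\Ball_{4r}}|a_j|^2\le j^2,\qquad\sum_{i>j}\sup_{\Ball_{4r}}|\nabla\psi_i|\le\frac jL,\qquad|\Psi|\le j^{\frac12-\alpha}.
\end{align*}
Then $\PP(\mathcal G^c)\lesssim\exp(-j^\beta/C)$. On $\mathcal G$ we have $|a_j-a^{2r}-\Psi|+r|b_{>j}|\lesssim j^{-39}$ in $\Ball_{4r}$. Set
\begin{align*}
D:=D_{4r}(v),\qquad\Gamma:=|g-g(0)|_{4r}+rT^{-1}|w|_{4r}.
\end{align*}
Since $g$ is slow and $\sqrt T\ge j^{10}r$, we have $\Gamma=\cO(j^{-9})$. We claim that
\begin{align}\label{good}
Y(0)\lesssim j^{-\alpha}D+j\Gamma\quad\text{on }\mathcal G,
\end{align}
with a deterministic constant.

Let $v'$ be $\cL$-harmonic in $\Ball_{4r}$ with the boundary values of $v$. For any constant $c$,
\begin{align*}
\cL v=T^{-1}w-\nabla\cdot(g-g(0))+\nabla\cdot\big(b_{>j}(v-c)\big).
\end{align*}
So \eqref{stamp} gives
\begin{align}\label{vv}
r^{-1}\sup_{\Ball_{4r}}|v-v'|+\Big(\fint_{\Ball_{4r}}|\nabla(v-v')|^2\Big)^{1/2}\lesssim\Gamma+j^{-39}D .
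\end{align}
In particular $D_{4r}(v')\lesssim D+\Gamma$. Let $\bar v$ be the harmonic function that Lemma \ref{lem:approx} associates with $v'$. By the mean value property, $\av{\bar v}_r=\bar v$ near the origin. Therefore
\begin{align*}
r^{-1}|v-\av v_r|(0)+|\nabla\av v_r(0)-\nabla\bar v(0)|\lesssim j^{-\alpha}D+\Gamma .
\end{align*}
For the flux we write
\begin{align*}
a_j\nabla v=a^{2r}\nabla v'+\Psi\nabla v'+(a_j-a^{2r}-\Psi)\nabla v'+a_j\nabla(v-v')
\end{align*}
and apply $\lambda_j^{-1}\av\cdot_r(0)$. By Lemma \ref{lem:approx}, the first term gives $\nabla\bar v(0)$ up to $O(j^{-\alpha}(D+\Gamma))$. The second gives $\lambda_j^{-1}\Psi s_r(v')=O(j^{-\alpha}(D+\Gamma))$. For the third, $m_{3r}(v')\lesssim D+\Gamma$ and Caccioppoli's inequality yield $\fint_{\Ball_r}|\nabla v'|\lesssim j(D+\Gamma)$, so it contributes $O(j^{-38}(D+\Gamma))$. The fourth is bounded by $j$ times the right side of \eqref{vv}. This proves \eqref{good}.

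\smallskip
\emph{Step 3: conclusion.} For $p\ge2n$, the estimates \eqref{good}, \eqref{chain} and \eqref{CZ} give
\begin{align}\label{absorb}
\|Y\|_p\lesssim_pj^{-\alpha}(1+\|Y\|_p)+\|Y\|_{2p}\,\PP(\mathcal G^c)^{\frac1{2p}} .
\end{align}
We first take $(\alpha,\beta)=(\frac1{100},\frac9{10})$. By \eqref{crude} the last term is bounded. For $j$ large depending on $p$ we can absorb $\|Y\|_p$, and for the remaining $j$ we use \eqref{crude}. Hence $Y=\cO(1)$. With this information, \eqref{absorb} for $(\alpha,\beta)=(\frac13,\frac14)$ gives $Y=\cO(j^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By \eqref{spec}, the covariance of the entries $il$ and $i'l'$ of the matrix $\varsigma_j^{-1}\nabla(-\Delta)^{-1}b_j(0)$ is
\begin{align*}
\frac n{n-1}\fint_{S^{n-1}}\theta_i\theta_{i'}(\delta_{ll'}-\theta_l\theta_{l'})\,d\theta
=\frac{\delta_{ii'}\delta_{ll'}}{n-1}-\frac{\delta_{ii'}\delta_{ll'}+\delta_{il}\delta_{i'l'}+\delta_{il'}\delta_{i'l}}{\alpha_n}.
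\end{align*}
This is \eqref{covB} for $\tau=1$. Since the shells are independent, $B$ has the required law.

\smallskip
\emph{Step 1: the transport term.} Let $z$ be tame with $[z]\lesssim\mu$. Then
\begin{align}\label{prod}
b_{j+1}\cdot\nabla z=\nabla\cdot g,\qquad g:=\psi_{j+1}\nabla\av z_L+b_{j+1}(z-\av z_L).
\end{align}
We have $\nabla^k\psi_{j+1}=\cO(L^{-k})$. By \eqref{chain} and H\"older's inequality, $g$ is slow of size $\mu$. By Jensen's inequality, so is $\E_jg$. Lemma \ref{lem:stat} with $\xi=0$ thus gives, for $T$ in its range,
\begin{align}\label{gain}
\big[(T^{-1}-\cL_j)^{-1}(b_{j+1}\cdot\nabla z)\big]\lesssim j^{-1/2}\mu,\qquad\big[(T^{-1}-\cL_j)^{-1}\E_j(b_{j+1}\cdot\nabla z)\big]\lesssim j^{-1/2}\mu .
\end{align}

\smallskip
\emph{Step 2: adding one shell.} Let $T:=T_{j+1}$. Since $L\le\sqrt{T_j}\le\sqrt T\le L\exp(Cj^{3/4})$, Lemma \ref{lem:stat} applies to $T_j$ and to $T$. The increment $w:=\phi_{j+1,T}-\phi_{j,T}$ solves
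\begin{align}\label{w}
(T^{-1}-\cL_j)w=b_{j+1}+b_{j+1}\cdot\nabla\phi_{j+1,T}.
\end{align}
Let $\bar w:=(T^{-1}-\lambda_j\Delta)^{-1}\av{b_{j+1}}_r$. The first term on the right of \eqref{w} is the divergence of $\psi_{j+1}$, which is slow of size $1$, and we apply Lemma \ref{lem:stat} to it. To the second term we apply \eqref{gain} with $\mu=j^{-1/3}$. This is allowed by \eqref{corr} at index $j+1$, because $r_j\le r_{j+1}\le3r_j$. We obtain
\begin{align}\label{first}
[w-\bar w]\lesssim j^{-5/6}.
\end{align}

We now insert $\phi_{j+1,T}=\phi_{j,T}+\bar w+(w-\bar w)$ in \eqref{w} and apply $\E_j$, which commutes with $\cL_j$. The terms $b_{j+1}$ and $b_{j+1}\cdot\nabla\phi_{j,T}$ drop out, since $b_{j+1}$ is centered and independent of $\mathcal F_j$. The field $\bar w$ depends on $\psi_{j+1}$ only, so that $\E_j(b_{j+1}\cdot\nabla\bar w^l)=\nabla\cdot\E(b_{j+1}\bar w^l)=0$ by stationarity. Hence
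\begin{align*}
(T^{-1}-\cL_j)\E_jw=\E_j\big(b_{j+1}\cdot\nabla(w-\bar w)\big),
\end{align*}
and \eqref{gain} together with \eqref{first} yields
\begin{align}\label{second}
[\E_jw]\lesssim j^{-4/3}.
\end{align}

\smallskip
\emph{Step 3: the leading term.} The Fourier multipliers that produce $s_r(\bar w)$ and $\lambda_j^{-1}\nabla(-\Delta)^{-1}b_{j+1}(0)$ from $b_{j+1}$ differ by the factor
\begin{align*}
\frac{\hat\eta(rk)^2\lambda_j|k|^2}{T^{-1}+\lambda_j|k|^2}=1+O\big(r|k|+\lambda_j^{-1}(L|k|)^{-2}\big).
\end{align*}
The weight $\pi_{j+1}(k)$ is $O((L|k|)^{n+4})$ and decays rapidly in $L|k|$. So these two Gaussian matrices differ by $\cO(j^{-1})$. By \eqref{sigma}, both $\varsigma_{j+1}^2/\lambda_j^2$ and $\tau_{j+1}-\tau_j$ equal $\frac1{2j}+O(j^{-2}\ln j)$. In view of \eqref{coupling} and \eqref{first},
\begin{align}\label{lead}
s_r(w)=B_{\tau_{j+1}}-B_{\tau_j}+\cO(j^{-5/6}).
\end{align}

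\smallskip
\emph{Step 4: conclusion.} We have $U_{j+1}-U_j=w+d$, where $d:=\phi_{j,T_{j+1}}-\phi_{j,T_j}$. The field $d$ vanishes unless $j$ is a fourth power, and $[d]\lesssim j^{-1/3}$ by \eqref{corr}. The matrix $\Sigma:=S_j^{-1}I(|S_j-\id|\le\frac12)$ is $\mathcal F_j$-measurable and equals $\id+\cO(j^{-1/3})$. By definition,
\begin{align*}
A_j=\id+\Sigma s_r(w-\E_jw)+\Sigma s_r(\E_jw+d).
\end{align*}
The last term is $\cO(\delta_j)$ by \eqref{second}. Set $M_j:=\Sigma s_r(w-\E_jw)-(B_{\tau_{j+1}}-B_{\tau_j})$. Then $\E_jM_j=0$, and $M_j=\cO(j^{-5/6})$ by \eqref{second} and \eqref{lead}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $\theta_R:=(\ln R)^{-1/4}$. We apply Lemma \ref{lem:approx} and the Borel--Cantelli lemma along dyadic radii. Almost surely, for all large $R$ and every solution of $\cL v=0$ in $\Ball_R$, there is a harmonic $\bar v$ with
\begin{align}\label{asapprox}
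\sup_{\Ball_{R/4}}|v-\bar v|\lesssim\theta_RRD_R(v).
\end{align}
For $\rho\le R$ we have $s_\rho(\bar v)=\nabla\bar v(0)$. Moreover $R\sup_{\Ball_{R/8}}|\nabla^2\bar v|\lesssim\exc_R(v)+\theta_Rm_R(v)$. Omitting the argument $v$, we find $C_0\ge1$ such that for $\rho\le R$
\begin{align}\label{onestep}
|s_\rho-s_R|\le C_0\frac R\rho\theta_Rm_R,\qquad\exc_\rho\le C_0\frac\rho R\exc_R+C_0\frac R\rho\theta_Rm_R .
\end{align}
For $\rho\ge R/8$, the second bound follows directly from the first.

Given $\gamma\in[\frac34,1)$, define $K$ by $K^{1-\gamma}=C_0+2$. Choose $R_0$ such that \eqref{onestep} holds with $C_0\theta_R\le K^{-5}$ for $R\geq R_0$. We call $v$ \emph{flat at $R$} if $\exc_R<|s_R|$. Let $\rho\ge R_0$ and $K\le R/\rho\le K^2$.
\begin{itemize}
\item If $v$ is flat at $R$, then $m_R\le3|s_R|$. So \eqref{onestep} gives $\exc_\rho<\frac12|s_R|\le|s_\rho|$.
\item If $v$ is not flat at $R$, then $m_R\le3\exc_R$. So \eqref{onestep} gives $\exc_\rho\le(\rho/R)^\gamma\exc_R$.
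\end{itemize}
Every ratio $\ge K$ is a product of ratios in $[K,K^2]$, and $K\ge16$. By iteration, for all $\rho\ge R_0$ and $R\ge K\rho$,
\begin{align}
\text{flat at }R&\ \Longrightarrow\ \text{flat at }\rho\ \text{ and }\ |s_R|\le(R/\rho)^{1/4}|s_\rho|,\label{down}\\
\text{not flat at }\rho&\ \Longrightarrow\ \text{not flat at }R\ \text{ and }\ m_\rho\le3(\rho/R)^\gamma\exc_R .\label{up}
\end{align}

Let $0\ne h\in\cH$ with $h=O(|x|^{2-\delta})$, and take $\gamma>1-\delta$. If $h$ is not flat at some $\rho\geq R_0$, then \eqref{up} with $R\uparrow\infty$ shows that $h$ vanishes on $\Ball_\rho$. So $h$ is flat at all large radii. From now on we fix $\gamma=\frac34$, with the corresponding $K$ and $R_0$. By \eqref{down}, $h$ is flat at all $R\ge R_0$. In particular, $s_R$ is injective on $\cH$.

By Lemma \ref{lem:abk}(i), for large $R$ all solutions in $\Ball_R$ with nonzero linear boundary data are flat at $R$. By \eqref{down}, $s_{R_0}$ is injective on the $n$-dimensional space of solutions with linear data, and hence onto $\R^n$. We prescribe $s_{R_0}$ and subtract the value at the origin. Then \eqref{down} bounds $m_\rho$ by $C\rho^{1/4}$ for $KR_0\le\rho\le R/K$, uniformly in $R$. By interior estimates, a subsequence converges as $R\uparrow\infty$ to an element of $\cH$ with the prescribed slope. Thus $\dim\cH=n$.

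For $0\ne h\in\cH$, the ratio $q_\rho:=\exc_\rho/|s_\rho|$ is less than $1$. By \eqref{onestep} it satisfies $q_\rho\le\frac12q_{K\rho}+C\theta_\rho$, so that $q_\rho\lesssim\theta_\rho$. Together with the first bound in \eqref{onestep}, this proves (i).

In (ii), the function $z:=v-h$ is not flat at $\rho$, and hence not at $R$. By (i),
\begin{align*}
|s_R(z)|\le\exc_R(z)\le\exc_R(v)+C\theta_R\big(|s_R(v)|+|s_R(z)|\big).
\end{align*}
After enlarging $R_0$ we can absorb the last term. Thus $|s_R(z)|\le\exc_R(z)\lesssim\exc_R(v)+\theta_Rm_R(v)$, and \eqref{up} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
\emph{Step 1: the recursion.} Let $R:=j^8r$, and let $U'$ be $\cL$-harmonic in $\Ball_R$ with the boundary values of $U_j$. Componentwise,
\begin{align*}
\cL U_j=T_j^{-1}\phi_{j,T_j}+\nabla\cdot\big(b_{>j}(U_j-U_j(0))\big).
\end{align*}
Here $T_j^{-1}\phi_{j,T_j}=\cO(\sqrt j/L)$, $b_{>j}=\cO(1/L)$ and $[U_j]\lesssim1$. So \eqref{stamp} gives
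\begin{align*}
\sup_{\Ball_R}|U_j-U'|=\cO(\sqrt jR^2/L)=\cO(j^{-23}r),
\end{align*}
and $D_R(U')=\cO(1)$ by \eqref{chain}. By Lemma \ref{lem:abk}(ii) and Borel--Cantelli, $m_{R/2}(U')\le j$ for large $j$. Lemma \ref{lem:flat}(ii), with radii $r$ and $R/2$, provides $H_j\in\cH^n$ with $m_{r_j}(U_j-H_j)\lesssim j^{-5}$. Using this for $j$ and $j+1$,
\begin{align*}
s_{r_j}(H_j)=S_j+O(j^{-5}),\qquad s_{r_j}(H_{j+1})=S_j^++O(j^{-5}).
\end{align*}
Almost surely, $S_j$ and $S_j^+$ are $\id+O(j^{-1/4})$. So for large $j$ the components of $H_j$ form a basis of $\cH$, and we define $\xi_j=\xi_j(h)$ by $h=\xi_j\cdot H_j$. This gives the first claim. Applying $s_{r_j}$ to $\xi_j\cdot H_j=\xi_{j+1}\cdot H_{j+1}$, we find
\begin{align}\label{xi}
|\xi_j-A_j\xi_{j+1}|\lesssim j^{-5}|\xi_{j+1}| .
\end{align}

\smallskip
\emph{Step 2: the product.} For $J\le j\le2J$ let
\begin{align*}
P_j:=A_J\cdots A_{j-1},\qquad\tilde P_j:=F_{\tau_J}^{-1}F_{\tau_j},\qquad\tilde A_j:=F_{\tau_j}^{-1}F_{\tau_{j+1}},\qquad Q_j:=P_j\tilde P_j^{-1}.
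\end{align*}
Since $\tau_{2J}-\tau_J=\frac12\ln2$, we have $\max_j|\tilde P_j^{\pm1}|=\cO(1)$. By the It\^o form of \eqref{F},
\begin{align*}
\tilde A_j=\id+(B_{\tau_{j+1}}-B_{\tau_j})+\tilde M_j,\qquad\E_j\tilde M_j=0,\qquad\tilde M_j=\cO(j^{-1}),
\end{align*}
and $\tilde A_j^{-1}=\id+\cO(j^{-1/2})$. Lemma \ref{lem:step} now gives
\begin{align*}
Q_{j+1}-Q_j=Q_j\tilde P_j(A_j-\tilde A_j)\tilde A_j^{-1}\tilde P_j^{-1}=Q_j\Big(\tilde P_j(M_j-\tilde M_j)\tilde P_j^{-1}+\cO(\delta_j)\Big).
\end{align*}
We stop $Q$ at the first $j$ with $|Q_j-\id|>1$. By Doob's inequality, $\max_j|Q_j-\id|$ for the stopped process is bounded in $L^2(\PP)$ by a constant times
\begin{align*}
\Big(\sum_{j=J}^{2J}j^{-5/3}\Big)^{1/2}+\sum_{j=J}^{2J}\delta_j\lesssim J^{-1/12}.
\end{align*}
Hence $\PP(\max_j|Q_j-\id|>J^{-1/24})\lesssim J^{-1/12}$, which is summable along powers of $2$. Almost surely, for large such $J$,
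\begin{align}\label{QP}
\max_j|Q_j-\id|\le J^{-1/24},\qquad\max_j\big(|\tilde P_j^{\pm1}|+|P_j^{\pm1}|\big)\le J^{o(1)} .
\end{align}
By \eqref{xi} and \eqref{QP}, $|P_j\xi_j-P_{j+1}\xi_{j+1}|\le J^{-4}|P_{j+1}\xi_{j+1}|$. Therefore $|P_j\xi_j-\xi_J|\lesssim J^{-3}|\xi_J|$. Since $\tilde P_j\xi_j=Q_j^{-1}P_j\xi_j$, this implies \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Define $\Theta_1(\tau),\dots,\Theta_n(\tau)$ by
\begin{align*}
\Theta_1+\dots+\Theta_k=\ln|F_\tau^*e_1\wedge\dots\wedge F_\tau^*e_k| .
\end{align*}
The numbers $e^{\Theta_k}$ are the diagonal entries of the triangular factor in the QR decomposition of $F^*_\tau$. The increments of $F$ are independent, stationary, and invariant in law under conjugation by $\mathbf O(n)$. So $\Theta$ is a continuous process with independent and stationary increments, that is, a Brownian motion with drift.

We compute its coefficients by It\^o's formula at $\tau=0$, using \eqref{covB}. The martingale part of $d\Theta_k$ is $dB^{kk}$, of variance $d\tau/(n+2)$. The sum $\Theta_1+\dots+\Theta_k$ is half the logarithm of the leading $k\times k$ minor of $FF^*$, so its drift is
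\begin{align*}
\frac12\Big(k-\sum_{i,l\le k}\E\big((B_1^{il})^2+B_1^{il}B_1^{li}\big)\Big)=\frac12\Big(k-\frac{nk^2+(n-2)k}{\alpha_n}\Big)=\frac{nk(n-k)}{2\alpha_n}=\sum_{i\le k}2\chi_i .
\end{align*}
By isotropy, every coordinate $k$-vector grows at this rate, and hence so does $|\wedge^kF_\tau|$. The Lyapunov exponents are therefore the numbers $2\chi_i$.

By the multiplicative ergodic theorem \cite[Section 3.4]{Arn98}, $(F_\tau F^*_\tau)^{1/(2\tau)}$ converges almost surely. The limit has orthonormal eigenvectors $f_i$ with $|F^*_\tau f_i|=e^{2\chi_i\tau+o(\tau)}$. The bases $(F^*_\tau f_i)_i$ and $(F^{-1}_\tau f_i)_i$ are dual to each other. Since $\det F_\tau=1$ and $\sum_i\chi_i=0$, Cramer's rule gives $|F_\tau^{-1}f_i|\le e^{-2\chi_i\tau+o(\tau)}$. This proves the upper bounds in \eqref{lyap}. The lower bounds follow from
\begin{align*}
\xi\cdot f_i=F_\tau^*\xi\cdot F_\tau^{-1}f_i=F_\tau^{-1}\xi\cdot F_\tau^*f_i .
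\end{align*}

Finally, let $n$ be odd and $k=\frac{n+1}2$. Let $\sigma_1(\tau)\ge\dots\ge\sigma_n(\tau)$ be the singular values of $F_\tau$, and let $f_i(\tau)$ be the corresponding unit eigenvectors of $F_\tau F_\tau^*$. Since the spectrum is simple, $f_i(\tau)\to f_i$ up to sign. We have
\begin{align*}
e^{\Theta_1+\dots+\Theta_k}\ge\sigma_1\cdots\sigma_k\,\big|\det(e_i\cdot f_l(\tau))_{i,l\le k}\big|,\qquad e^{\Theta_1+\dots+\Theta_{k-1}}\le\sigma_1\cdots\sigma_{k-1}.
\end{align*}
The span of $f_1,\dots,f_k$ is uniformly distributed by isotropy, so the modulus of the determinant has a nonzero limit. Thus $\sigma_k\lesssim e^{\Theta_k}$ for large $\tau$. As $\Theta_k$ is a Brownian motion without drift, $\liminf\sigma_k=0$. It remains to use $|F_\tau^{-1}\xi|\ge|\xi\cdot f_k(\tau)|/\sigma_k(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slope}}

We use coordinates in the basis of Lemma \ref{lem:lyap}, and set
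\begin{align*}
t_l:=\tau_{2^l},\qquad\|\xi\|_{(l)}:=\max_ie^{-2\chi_it_l}|\xi^i|,\qquad c_l(h):=F_{t_l}\xi_{2^l}(h).
\end{align*}
Note that $t_{l+1}-t_l=\frac12\ln2$. Fix $0<\kappa_0<\min\{\frac1{12},2\chi_1-2\chi_2\}$. For large $l$ the map $c_l:\cH\to\R^n$ is an isomorphism, so there are matrices $\Pi_l$ with
\begin{align}\label{lev}
c_{l+1}=c_l+\Pi_lc_l,\qquad\|\Pi_l\xi\|_{(l)}\le e^{-\kappa_0t_l}\|\xi\|_{(l)} .
\end{align}
The bound follows from \eqref{rec} with $j=2J$ and from \eqref{lyap}, because $J^{-1/24}\sim e^{-t_l/12}$ for $J=2^l$.

Fix $k\in\{1,\dots,n\}$ and a large $l_0$. For sequences $(c_l)_{l\ge l_0}$ with the norm $\sup_le^{2\chi_kt_l}\|c_l\|_{(l)}$, consider the system
\begin{align*}
c_l^i=\delta_{ik}-\sum_{l'\ge l}(\Pi_{l'}c_{l'})^i\quad(i\ge k),\qquad c_l^i=\sum_{l_0\le l'<l}(\Pi_{l'}c_{l'})^i\quad(i<k).
\end{align*}
If $c$ has norm at most one, then $|(\Pi_{l'}c_{l'})^i|\le e^{(2\chi_i-2\chi_k-\kappa_0)t_{l'}}$. The $\chi_i$ are equally spaced, so the rate is negative for $i\ge k$ and positive for $i<k$. In both cases the sum is $\lesssim e^{(2\chi_i-2\chi_k-\kappa_0)t_l}$. Hence the linear part of the system has norm $\lesssim e^{-\kappa_0t_{l_0}}$, and for large $l_0$ there is a solution. It satisfies the recursion in \eqref{lev}, and
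\begin{align*}
\|c_l-f_k\|_{(l)}\lesssim e^{-\kappa_0t_l}\|f_k\|_{(l)} .
\end{align*}

Let $h_k\in\cH$ be the function with $c_{l_0}(h_k)=c_{l_0}$, so that $c_l(h_k)=c_l$ for all $l\ge l_0$. We define $H:=\sum_kh_kf_k$. By linearity,
\begin{align*}
\|c_l(\xi\cdot H)-\xi\|_{(l)}\lesssim e^{-\kappa_0t_l}\|\xi\|_{(l)}\quad\text{for all }\xi\in\R^n .
\end{align*}
In particular $\xi\mapsto\xi\cdot H$ is injective, so the components of $H$ form a basis of $\cH$. By \eqref{lyap}, this estimate turns into
\begin{align}\label{slopej}
\big|\xi_j(\xi\cdot H)-F_{\tau_j}^{-1}\xi\big|\le j^{-\kappa_0/2+o(1)}\big|F_{\tau_j}^{-1}\xi\big|
\end{align}
for $j=2^l$, uniformly in $\xi$. By \eqref{rec} and \eqref{QP}, it extends to all large $j$.

It remains to interpolate. Standard moment bounds for \eqref{F} and Borel--Cantelli give, for large $j$,
\begin{align}\label{modF}
\sup_{|\tau-\tau_j|\le j^{-2/3}}\big|F_\tau^{-1}F_{\tau_j}-\id\big|\le j^{-1/4}.
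\end{align}
For $r_j\le R\le r_{j+1}$ we have $\tau(R)-\tau_j=O(j^{-1}\ln j)$. By Lemma \ref{lem:flat}(i) and Lemma \ref{lem:rec}, every $h\in\cH$ satisfies
\begin{align*}
\sup_{x\in\Ball_R}|h(x)-x\cdot\xi_j(h)|\lesssim j^{-1/4}R|\xi_j(h)| .
\end{align*}
Combined with \eqref{slopej} and \eqref{modF}, this yields \eqref{main} with $\kappa:=\kappa_0/3$. \qed

\subsection{Proof of Theorem \ref{thm:liouville}}

By \eqref{main}, uniformly in $\xi$,
\begin{align}\label{size}
\sup_{\Ball_R}|\xi\cdot H|=(1+o(1))R\,\big|F^{-1}_{\tau(R)}\xi\big|,\qquad s_R(H)=(\id+o(1))F_{\tau(R)}^{-1}.
\end{align}
Since $e^{2\tau(R)}=\ln R$, part (i) follows from \eqref{lyap}.

We turn to (ii). We have $\chi_i>0$ exactly for $i\le\lfloor n/2\rfloor$, so the functions in the span are $o(|x|)$. Conversely, a solution that is $O(|x|)$ equals $\xi\cdot H$ up to a constant, and $F_\tau^{-1}\xi$ is bounded by \eqref{size}. By Lemma \ref{lem:lyap}, this forces $\xi\cdot f_i=0$ whenever $\chi_i\le0$.

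For (iii), fix $\rho\ge\max\{R_0,2\}$, and let $\cL v=0$ in $\Ball_R$ with $R$ large. Let $h=\xi\cdot H$ be as in Lemma \ref{lem:flat}(ii). Then $m_\rho(v-h)+|s_R(h)|\lesssim m_R(v)$, and \eqref{size} gives $|\xi|\lesssim|F_{\tau(R)}|\,m_R(v)$. Since $|F|\ge1$, we obtain
\begin{align}\label{lip}
m_\rho(v)\lesssim_\rho|F_{\tau(R)}|\,m_R(v).
\end{align}
For bounded $R\ge\rho$ this is trivial, so it holds for all $R\ge\rho$. The interior gradient estimate now gives $\Lambda(R)\lesssim|F_{\tau(R)}|$.

For the converse, unique continuation implies that $\xi\mapsto\sup_{\Ball_1}|\nabla(\xi\cdot H)|$ is a norm on $\R^n$. Take $\xi=F_{\tau(R)}y$, where the unit vector $y$ maximizes $|F_{\tau(R)}y|$. Then $m_R(\xi\cdot H)\lesssim1$ by \eqref{main}, so that $\Lambda(R)\gtrsim|F_{\tau(R)}|$. Finally, $|F_{\tau(R)}|=(\ln R)^{\chi_1+o(1)}$ by \eqref{lyap}, and $\chi_1=\frac n{4(n+2)}$. \qed

\subsection{Proof of Theorem \ref{thm:pair}}

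We have $u_T=x+\phi_T$ with $\phi_T:=(T^{-1}-\cL)^{-1}b$, and therefore $\cL u_T=T^{-1}\phi_T$. Let $\ell_j:=j^{10}r_j$, and choose $j$ such that $\ell_j\le\sqrt T<\ell_{j+1}$. Then $j\sim\ln T$.

\medskip\noindent
\emph{Step 1: bounds at scale $r$.} Componentwise,
\begin{align*}
(T^{-1}-\cL)(\phi_T-\phi_{j,T})=b_{>j}+\nabla\cdot(b_{>j}\phi_{j,T}).
\end{align*}
The resolvent bound and \eqref{Lp} give $\phi_T-\phi_{j,T}=\cO(\sqrt jT/L)=\cO(j^{-19}r)$. By \eqref{corr},
\begin{align*}
[\phi_T]\lesssim j^{-1/3},\qquad\phi_T=\cO(\sqrt j\,\ell_j).
\end{align*}
To make this uniform in $T$, divide $[\ell_j^2,\ell_{j+1}^2]$ into $j^{20}$ equal intervals. Let $T'$ be the right endpoint of the one containing $T$. The resolvent is positive and increasing in $T$, so the resolvent identity gives
\begin{align*}
|\phi_T-\phi_{T'}|\lesssim j^{-20}\,T'^{-1}(T'^{-1}-\cL)^{-1}|\phi_{T'}| .
\end{align*}
The right side does not depend on $T$ and is $\cO(j^{-9}r)$. By Borel--Cantelli, almost surely and for all large $T$,
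\begin{align}\label{unif}
D_r(\phi_T)\le j^{-1/4},\qquad|\phi_T|_R\le j\ell_j\quad\text{for all }R=2^{-k}r\ge1,\ k=0,1,\dots
\end{align}

\medskip\noindent
\emph{Step 2: removing the source.} For these $R$, let $u^R$ be $\cL$-harmonic in $\Ball_R$ with the boundary values of $u_T$. By \eqref{stamp} and \eqref{unif},
\begin{align}\label{uR}
\sup_{\Ball_R}|u_T-u^R|\lesssim j^{-9}R^2/r .
\end{align}
Fix $\rho\ge\max\{R_0,2\}$. For $R\ge2\rho$ we apply \eqref{lip} to $u^{R/2}-u^R$ on $\Ball_{R/2}$. Since $\chi_1<\frac14$, this gives $m_\rho(u^{R/2}-u^R)\lesssim_\rho j^{1/4}j^{-9}R/r$. We sum over $R$, and use \eqref{uR} for the radius in $[\rho,2\rho)$. The result is
\begin{align}\label{tele}
m_\rho(u_T-u^r)\lesssim_\rho j^{-8}.
\end{align}

\medskip\noindent
\emph{Step 3: identifying the slope.} By \eqref{unif} and \eqref{uR}, $D_r(u^r-x)\lesssim j^{-1/4}$. Let $\bar v$ approximate $u^r$ as in \eqref{asapprox}. The interior estimate for the harmonic function $\bar v-x$ then yields $m_{r/8}(u^r-x)\lesssim j^{-1/4}$. We apply Lemma \ref{lem:flat}(ii), with radii $\rho$ and $r/8$, to the components of $u^r$. It provides a matrix $V_T$ with
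\begin{align}\label{VT}
m_\rho(u^r-V_T^*H)\lesssim_\rho r^{-3/4},\qquad s_{r/8}(H)V_T=\id+O(j^{-1/4}).
\end{align}
Both $\tau(r/8)$ and $\tau(\sqrt T)$ are $\tau_j+O(j^{-1}\ln j)$. By \eqref{size} and \eqref{modF}, we can therefore write $V_T=F_{\tau(\sqrt T)}(\id+E_T^*)$ with $E_T\to0$.

By the first bound in \eqref{VT} and Lemma \ref{lem:flat}(i), the matrices $V_T$ that belong to two values of $\rho$ differ by $O(r^{-3/4})$. So a single choice of $V_T$ serves for all $\rho$. Now \eqref{pair} follows from \eqref{tele} and \eqref{VT}.

Finally, $f_i\cdot(H(x)-H(y))=h_i(x)-h_i(y)$. By \eqref{lyap}, the main term in \eqref{pair} has modulus $(\ln T)^{\chi_i+o(1)}$ if $i$ is the smallest index for which this difference is nonzero. Since $\chi_i>-1$, it dominates the error term, and \eqref{pair2} follows. \qed

\end{document}
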